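# Natural Evolution Strategies for Bounded Non-Lipschitz Objectives: The Optimal Number of Generations

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Evolution Strategies (NES) train discrete structured variational auto-encoders (VAEs) by descending the Gaussian smoothing $g$ of a possibly discontinuous objective $k:\mathbb R^d\to[0,M]$. Berliner et al. proved that $T$ exact gradient updates at smoothing scale $\sigma$ reach a squared gradient norm of $O(M^2\sigma^{-2}\sqrt{d/T})$. Under the same assumptions, we show that a reweighted NES with $T$ generations and a finite population $N\ge dT^2$ reaches
$$O\Big(\frac{M^2}{\sigma^2\,T^2\,\log\big(eN/(dT^2)\big)}\Big).$$
We also prove a lower bound for all randomized algorithms. The two bounds determine the optimal gradient norm up to absolute constants: it is $\Theta\big(M/(\sigma T\sqrt{\log N})\big)$ whenever $N\ge(dT^2)^2$ and both $d$ and $T$ exceed a constant multiple of $\log N$.

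## 1 Introduction

A VAE whose latent variable is a tree or a matching typically contains an $\arg\max$, which blocks backpropagation. Berliner et al. [1] trained such models with NES [2], which needs only forward passes. The passes of one generation run in parallel [3], so the number of generations measures the sequential cost of evaluating the model.

The main theorem of [1] bounds this number without a Lipschitz assumption. For $M=\sigma=1$, it guarantees a point with $\|\nabla g\|\le\epsilon$ after $O(d\epsilon^{-4})$ generations, each of which is assumed to return the exact gradient. Since $g$ is smooth to every order, general results already give more. Accelerated gradient methods need $O(\epsilon^{-5/3}\log(1/\epsilon))$ iterations [4], and methods that receive $p$ derivatives need $O_p(\epsilon^{-(p+1)/p})$ [5]. Both exponents are optimal for the corresponding classes of smooth functions [6, 7], the second even with polynomially many parallel queries [8].

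In this work we determine the optimal rate for the class studied in [1]. A population describes $g$ on a whole ball, whose radius grows like $\sigma\sqrt{\log N}$. We follow a descent path through this ball in one generation, and we show that no algorithm does better by more than a constant factor.

**Our contributions:** (1) We give a variant of NES that finds an $\epsilon$-stationary point in $O(M/(\sigma\epsilon))$ generations with a population of size $O(dM^2/(\sigma\epsilon)^2)$. Larger populations save a further factor of order $\sqrt{\log N}$. (2) We prove a matching lower bound, including the logarithm, which already holds in dimension $O(\log N)$. (3) We show that this dimension threshold is necessary, and that below it the factor $\sqrt{\log N}$ becomes $\sqrt d\,N^{\Theta(1/d)}$.

## 2 Background

**Discrete structured VAEs** have objectives of the form $k(\mu)=\mathbb E_\gamma[K(\mu,\gamma)]$. Here $\mu\in\mathbb R^d$ collects the encoder and decoder parameters, $\gamma$ is Gumbel noise, and evaluating the loss $K$ calls a combinatorial solver. As in [1], the loss is taken to be bounded. All we use is that $k:\mathbb R^d\to[0,M]$ is measurable.

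**Natural Evolution Strategies** optimize
$$g(\mu)=\mathbb E_{w\sim\mathcal N(0,I)}[k(\mu+\sigma w)].$$
Theorem 1 of [1] states that gradient descent on $g$, with a suitable step size, satisfies
$$\min_{t\le T}\|\nabla g(\mu^{(t)})\|^2\le \frac{M^2}{\sigma^2}\sqrt{\frac{2d}{T}}. \tag{1}$$
For a unit vector $q$, differentiating the Gaussian density twice gives
$$q^\top\nabla^2g(\mu)q=\sigma^{-2}\,\mathbb E\big[(k(\mu+\sigma w)-M/2)(\langle w,q\rangle^2-1)\big].$$
Hence $\|\nabla^2g\|\le M/\sigma^2$ by the Cauchy–Schwarz inequality.

**Generations and populations.** A *$(T,N)$-algorithm* is any randomized procedure that runs for $T$ generations and then outputs a point $\hat\mu\in\mathbb R^d$. In each generation it chooses at most $N$ points, using all earlier observations, and receives the values of $k$ at these points. The best achievable accuracy is
$$\epsilon^*(T,N,d)=\inf_{(T,N)\text{-algorithms}}\ \sup_{k:\mathbb R^d\to[0,M]}\ \mathbb E\|\nabla g(\hat\mu)\|.$$
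Throughout, logarithms are natural, and $c,C$ denote positive absolute constants.

## 3 Structured VAE optimization using reweighted NES

Let $\varphi_\rho$ be the density of $\mathcal N(0,\rho^2I)$, and define the reweighted score
$$S(w,u)=(w-u)\,\frac{\varphi_1(w-u)}{\varphi_\rho(w)}.$$
It has mean zero under $\varphi_\rho$, and for every displacement $u$,
$$\sigma\nabla g(\mu+\sigma u)=\mathbb E_{w\sim\varphi_\rho}\big[(k(\mu+\sigma w)-M/2)\,S(w,u)\big]. \tag{2}$$
The evaluation points in Eq. 2 do not depend on $u$, so a single population can support many updates. This observation underlies importance weighted evolution strategies [9] and ReSQue estimators [10]. Algorithm 1 combines it with the recursive gradient estimate of SARAH [11] and the normalized steps of SPIDER [12].

---

**Algorithm 1: Reweighted NES**

**Input:** initial parameters $\mu$, radius $r>0$, width $\rho\ge1$, and $m=\lfloor N/2\rfloor\ge 1$.

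For $t=1,\dots,T$:

1. Sample $w_1,\dots,w_{2m}\sim\mathcal N(0,\rho^2I)$ independently. Evaluate $a_i=k(\mu+\sigma w_i)-M/2$ in parallel.
2. Set $u_0=0$ and $v_0=\frac1m\sum_{i=1}^m a_iS(w_i,0)$.
3. For $j=1,\dots,m$, record $\mu^{(t,j)}=\mu+\sigma u_{j-1}$ and, with the convention $0/0=0$, set
$$u_j=u_{j-1}-\frac rm\frac{v_{j-1}}{\|v_{j-1}\|},\qquad v_j=v_{j-1}+a_{m+j}\big(S(w_{m+j},u_j)-S(w_{m+j},u_{j-1})\big).$$
4. Update $\mu\leftarrow\mu+\sigma u_m$.

**Output:** a uniformly random recorded point $\hat\mu$.

---

Step 3 is sequential, but it makes no calls to the model. A generation takes $O(Nd)$ arithmetic operations, as it does in ordinary NES.

**Theoretical Guarantees.** We first show that the gradient estimate stays accurate along the whole path, although the path is built from the same population.

**Lemma 1.** *Let either $\rho=1$ and $V=(1+r^2)^2e^{r^2}$, or $\rho^2=1+r^2/d$ and $V=(e\rho^2)^{d/2}$. In every generation and for every $0\le j\le m$,*
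$$\mathbb E\|v_j-\sigma\nabla g(\mu+\sigma u_j)\|^2\le\frac{M^2(d+1)(1+r^2)V}{4m}.$$

The proof is in Appendix A.1. Each generation therefore follows an approximate steepest descent path of length $\sigma r$. The total decrease of $g$ cannot exceed $M$, which bounds the average gradient norm
$$\Gamma=\frac1{Tm}\sum_{t=1}^T\sum_{j=1}^m\|\nabla g(\mu^{(t,j)})\|.$$

**Theorem 1.** *Let $k:\mathbb R^d\to[0,M]$ be measurable, let $N\ge2$, and suppose $Q=N/(dT^2)\ge1$.*

*(a) With $\rho=1$ and $r^2=\frac18\log(eQ)$,*
$$\mathbb E[\Gamma^2]\le\frac{72\,M^2}{\sigma^2\,T^2\log(eQ)}.$$

*(b) If $Q\ge4^{d+4}$, then with $r=\frac14\sqrt d\,Q^{1/(d+4)}$ and $\rho^2=1+r^2/d$,*
$$\mathbb E[\Gamma^2]\le\frac{64\,M^2}{\sigma^2\,T^2\,d\,Q^{2/(d+4)}}.$$

*The same bounds hold for $\mathbb E\min_{t,j}\|\nabla g(\mu^{(t,j)})\|^2$ and for $(\mathbb E\|\nabla g(\hat\mu)\|)^2$.*

The proof is in Appendix A.2. Already at $N=dT^2$, the factor $\sqrt{d/T}$ of Eq. 1 is replaced by $1/T^2$, and no exact gradient is needed. The proof also allows each evaluation to be an independent unbiased estimate with values in $[0,M]$. Thus one Gumbel sample per population member suffices.

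## 4 Lower bounds

We next show that Theorem 1 is optimal. Boundedness is the main difficulty. The usual hard functions add a quadratic term to rule out distant stationary points [7, 8], and this is not allowed here. Making the function constant far away does not work either, since an algorithm could simply output a distant point. We use periodic functions and hide all their stationary points, including maxima and saddles.

### 4.1 A distance that is stable under smoothing

Fix $n\ge1$ and $P>0$, and let $\tau(x)=\operatorname{dist}(x,2P\mathbb Z)$. For $z\in\mathbb R^{2n}$ define
$$D_-(z)=\min_{\substack{I\subset\{1,\dots,2n\}\\|I|=n}}\ \max_{\emptyset\ne J\subseteq I}\ \frac1{\sqrt{|J|}}\sum_{i\in J}\tau(z_i),\qquad D_+(z)=D_-(z+P\mathbf 1),$$
and put
$$D=\min\{D_-,D_+\},\qquad B=D_--D_+.$$
The functions $D_\pm$ are $1$-Lipschitz with values in $[0,P\sqrt n]$. They measure, in a weak-$\ell_2$ norm, how far $z$ is from having half of its coordinates at minima of $\tau$, or half at maxima. Note that $\tau(x+P)=P-\tau(x)$.

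Let $\xi(z)\in\{-1,1\}^{2n}$ list the right derivatives of $\tau$ at the coordinates of $z$, and consider the convex cone
$$\mathcal C(z)=\{p\in\mathbb R^{2n}:\langle p,\xi(z)\rangle\ge\tfrac12\|p\|_1\}.$$
Vectors in this cone cannot cancel when they are averaged. The next lemma places the gradients at perturbed points $z'$ in the cone of the unperturbed point $z$.

**Lemma 2.** *The following hold for almost every $z'$ and every $z$, with $D_\pm$, $D$ and all gradients evaluated at $z'$.*

1. *The vectors $\nabla D_-$ and $\nabla D_+$ have disjoint supports, and $\|\nabla D_\pm\|_1\ge\max\{1,D_\pm/P\}$.*
2. *If $\|z-z'\|\le2$ and $D\ge24$, then $\nabla B\in\mathcal C(z)$.*
3. *Let $\|z-z'\|\le2$. If $24\le D_-\le P/2$, then $\nabla D_-\in\mathcal C(z)$. If $24\le D_+\le P/2$, then $-\nabla D_+\in\mathcal C(z)$.*
4. *If $P=1200/\sqrt n$, $\|z-z'\|\le1/10$ and $D\ge24$, then both $\nabla D_-$ and $-\nabla D_+$ lie in $\mathcal C(z)$.*

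The region where $D$ is small is also hard to hit.

**Lemma 3.** *Suppose the coordinates of $z$ are independent, each uniform on an interval whose length lies in $[\beta,2P]$. Then*
$$\Pr[D(z)\le35]\le2\Big(\frac{800}{\beta\sqrt n}\Big)^n.$$

The proofs are in Appendices B.1 and B.2.

### 4.2 The optimal rate

We move the region $\{D\le35\}$ along a random path, indexed by one extra coordinate, to form a tube. Lemma 2 lets us build a function whose smoothed gradient is large everywhere except near the ends of the tube. By Lemma 3, a generation is unlikely to reveal more than one new segment of the path. This gives part (a) below. Part (b) uses more dimensions to cover very small values of $T$.

**Theorem 2.** *Let $T,N\ge1$ and $\ell=\lceil\log(16NT^2)\rceil$. In each of the following cases, for every $(T,N)$-algorithm there is a continuous $k:\mathbb R^d\to[0,M]$ for which the stated inequality holds with probability at least $1/2$.*

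*(a) If $d\ge3$ and $n=\min\{\ell,\lfloor(d-1)/2\rfloor\}$, then*
$$\|\nabla g(\hat\mu)\|\ge\frac{c\,M}{\sigma\,(T+n)\sqrt\ell\;e^{\ell/n}}.$$

*(b) If $d\ge2(T+1)\ell$, then*
$$\|\nabla g(\hat\mu)\|\ge\frac{c\,M}{\sigma\,T\sqrt\ell}.$$

The proof is in Appendices B.3 and B.4. Combining the two theorems (Appendix B.5) gives the optimal rate.

**Corollary 1.** *Let $d\ge3$ and $N\ge(dT^2)^2$, so that $\ell=\Theta(\log N)$.*

*(a) If $T\ge\ell$ and $d\ge2\ell+1$, or if $T$ is arbitrary and $d\ge2\ell^2$, then*
$$\frac{c\,M}{\sigma T\sqrt{\log N}}\le\epsilon^*(T,N,d)\le\frac{C\,M}{\sigma T\sqrt{\log N}}.$$

*(b) If $T\ge d$ and $N\ge16^{d+4}$, then*
$$\frac{c\,M}{\sigma T\sqrt d\,N^{C/d}}\le\epsilon^*(T,N,d)\le\frac{C\,M}{\sigma T\sqrt d\,N^{c/d}}.$$

In the range of part (a), no choice of sampling distribution or update rule improves on Algorithm 1 by more than a constant factor. When $d=o(\log N)$, Theorem 1(b) is faster than the rate in part (a), so a dimension of order $\log N$ is necessary for that rate. As in [1], these statements concern stationary points of $g$, which need not be stationary points of $k$.

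## 5 Related work

Nesterov and Spokoiny [13] analyzed Gaussian smoothing for Lipschitz objectives, and Berliner et al. [1] treated bounded ones. Andrieu et al. [14] study the convergence of gradient-free schemes on noisy and irregular objectives. A recent preprint [15] treats Borel objectives and bounds the squared gradient of a mollification at rate $T^{-1/2}$, up to logarithms. Our concern is the best possible dependence on the number of generations.

Reusing a population through importance weights goes back at least to Zhao et al. [16] and Campos et al. [9]. In parallel convex optimization, Bubeck et al. [17] approximate the gradient of a Gaussian convolution throughout a ball in one round, and Carmon et al. [10] reduce the number of queries with ReSQue. Xu et al. [18] combine importance weights with recursive variance reduction, drawing new samples at each update. Algorithm 1 is assembled from these ideas. Our analysis applies them to bounded function values, with a radius that grows with the population at the optimal rate.

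Hiding a solution at the end of a random path is a classical method in local search [19]. It has been adapted to stationary points [20] and to computation in rounds [21]. Our simulation argument follows the pattern of parallel lower bounds that began with Nemirovski [22], and the chain in Appendix B.4 borrows from Carmon et al. [7] the use of terms whose derivatives have a common sign. The closest lower bound we know is that of Zhou et al. [8], who show that $\Omega(\epsilon^{-(p+1)/p})$ rounds are needed for $p$-th order smooth functions in dimension polynomial in $1/\epsilon$. Their hard functions are unbounded, and Theorem 1 shows that their rate does not hold for our class.

## 6 Conclusion

We improved the NES guarantee for bounded non-Lipschitz objectives from $\sqrt{d/T}$ to $1/(T^2\log N)$ in squared gradient norm. We showed that this rate is optimal up to absolute constants for populations ranging from polynomial in $dT$ to exponential in $\min\{d,T\}$.

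The optimality concerns rounds of model evaluations, in the worst case over bounded objectives. We do not claim that the total of $O(d(M/(\sigma\epsilon))^3)$ evaluations is optimal, and we have not tested the method empirically. The best rate for populations much smaller than $dT^2$ is left open.

## A Proofs of convergence of reweighted NES

By rescaling, we assume $M=\sigma=1$ in this appendix. Then $|a_i|\le1/2$ and $\|\nabla^2g\|\le1$.

### A.1 Proof of Lemma 1

We (i) bound the second moment of the derivative of the score, and (ii) sum the errors as a martingale.

(i) Let $\|u\|\le r$ and $\|q\|=1$, and let $\partial_q$ denote the derivative in $u$ along $q$. Substituting $\zeta=w-u$ gives
$$\mathbb E\|\partial_qS(w,u)\|^2=\int\|\zeta\langle\zeta,q\rangle-q\|^2\,\frac{\varphi_1(\zeta)^2}{\varphi_\rho(\zeta+u)}\,d\zeta.$$
For $\zeta\sim\mathcal N(u,I)$ and $\alpha=\langle u,q\rangle$, splitting $\zeta$ into its components along and orthogonal to $q$ gives
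$$\begin{aligned}\mathbb E\|\zeta\langle\zeta,q\rangle-q\|^2&=2+4\alpha^2+\alpha^4+(1+\alpha^2)(d-1+\|u\|^2-\alpha^2)\\&=d+1+(d+2)\alpha^2+(1+\alpha^2)\|u\|^2\\&\le(d+1)(1+\|u\|^2)^2.\end{aligned}\tag{3}$$
If $\rho=1$, then $\varphi_1(\zeta)^2/\varphi_1(\zeta+u)=e^{\|u\|^2}\varphi_1(\zeta-u)$, and Eq. 3 applies directly. If $\rho^2=1+r^2/d$, maximizing over $\zeta$ gives
$$\frac{\varphi_1(\zeta)}{\varphi_\rho(\zeta+u)}\le\rho^d\exp\Big(\frac{\|u\|^2}{2(\rho^2-1)}\Big)\le V,$$
and we apply Eq. 3 with mean zero. In both cases,
$$\mathbb E\|\partial_qS(w,u)\|^2\le(d+1)V. \tag{4}$$
In both cases we also have $\varphi_1/\varphi_\rho\le V$, so $\mathbb E\|S(w,0)\|^2\le dV$.

(ii) Condition on the earlier generations, and put $\Delta_j=v_j-\nabla g(\mu+u_j)$. By Eq. 2 and independence, $\mathbb E\|\Delta_0\|^2\le dV/(4m)$.

The points $u_{j-1},u_j$ and the error $\Delta_{j-1}$ are determined by the first $m+j-1$ pairs $(w_i,a_i)$. Conditionally on these pairs, Eq. 2 shows that $\Delta_j-\Delta_{j-1}$ has mean zero. The segment from $u_{j-1}$ to $u_j$ has length at most $r/m$ and lies in the ball of radius $r$. Integrating along it and using Jensen's inequality and Eq. 4,
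$$\mathbb E\|\Delta_j-\Delta_{j-1}\|^2\le\mathbb E\|v_j-v_{j-1}\|^2\le\frac{r^2(d+1)V}{4m^2}.$$
Martingale increments are orthogonal, so summing at most $m$ of these terms proves the lemma. ∎

### A.2 Proof of Theorem 1

For all vectors $p,v$ we have $\langle p,v/\|v\|\rangle\ge\|p\|-2\|v-p\|$, including when $v=0$. Since $\|\nabla^2g\|\le1$,
$$g(\mu+u_j)\le g(\mu+u_{j-1})-\frac rm\|\nabla g(\mu+u_{j-1})\|+\frac{2r}m\|\Delta_{j-1}\|+\frac{r^2}{2m^2}.$$
Sum over all $Tm$ steps, use $0\le g\le1$, and divide by $Tr$. Minkowski's inequality and Lemma 1 give
$$\sqrt{\mathbb E[\Gamma^2]}\le\frac1{Tr}+\frac r{2m}+\sqrt{\frac{(d+1)(1+r^2)V}{m}}.$$
The middle term is at most half of the last. Moreover, $(d+1)/m\le6d/N$ and $\frac32\sqrt6\le4$. Therefore
$$\sqrt{\mathbb E[\Gamma^2]}\le\frac1{Tr}+\frac4T\sqrt{\frac{(1+r^2)V}{Q}}. \tag{5}$$

(a) Write $x=\log(eQ)$. Then $(1+r^2)V\le e^{4r^2}=e^{x/2}$, so $(1+r^2)V/Q\le e^{1-x/2}\le2/x$. The right side of Eq. 5 is at most $(2\sqrt2+4\sqrt2)/(T\sqrt x)$, whose square is $72/(T^2x)$.

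(b) Write $R=Q^{1/(d+4)}/4\ge1$. Then $r^2=dR^2$, $1+r^2\le2dR^2$ and $V\le(2e)^{d/2}R^d$. The squared ratio of the second term of Eq. 5 to the first is at most
$$32d^2(2e)^{d/2}\frac{R^{d+4}}Q=\frac{d^2}8\Big(\frac e8\Big)^{d/2}\le1.$$
Thus $\sqrt{\mathbb E[\Gamma^2]}\le2/(Tr)$, as required.

The last assertion of the theorem follows from $\min_{t,j}\|\nabla g(\mu^{(t,j)})\|\le\Gamma$ and $\mathbb E\|\nabla g(\hat\mu)\|=\mathbb E\Gamma$. ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 2

Write $\tau_i=\tau(z'_i)$ and $\delta=\|z-z'\|$. Outside a null set of points $z'$, all $\tau_i$ lie in $(0,P)$, the numbers $|J|^{-1/2}\sum_{i\in J}\tau_i$ are distinct for distinct nonempty $J$, and the same holds with $P-\tau_i$ in place of $\tau_i$. Fix such a point.

By monotonicity, the minimum defining $D_-$ is attained by the indices of the $n$ smallest $\tau_i$. For $D_+$ it is attained by the other $n$ indices. Let $J_-$ and $J_+$ be the respective maximizing subsets, and put $\alpha_\pm=\sqrt{|J_\pm|}$. These sets are disjoint and locally constant, and
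$$D_-=\frac1{\alpha_-}\sum_{i\in J_-}\tau_i,\qquad D_+=\frac1{\alpha_+}\sum_{i\in J_+}(P-\tau_i).$$
Hence $\|\nabla D_\pm\|_1=\alpha_\pm$ and $D_\pm\le P\alpha_\pm$, which proves part 1.

Every $i\in J_-$ satisfies
$$\frac{D_-}{2\alpha_-}\le\tau_i\le D_-,\qquad P-\tau_i\ge\frac{D_+}{\alpha_+}. \tag{6}$$
For the first inequality, comparing $J_-$ with $J_-\setminus\{i\}$ gives $\tau_i\ge D_-\big(\alpha_--\sqrt{\alpha_-^2-1}\big)$. For the second, compare $J_-$ with $\{i\}$. The third holds because $P-\tau_i\ge P-\tau_{i'}$ for all $i'\in J_+$.

Let $f$ be the number of indices $i\in J_-$ with $\tau'(z_i')\ne\xi_i(z)$. For each such index, a multiple of $P$ lies in the closed interval between $z_i$ and $z_i'$, so $|z_i-z_i'|\ge\min\{\tau_i,P-\tau_i\}$. If $D_-\le P/2$, this minimum equals $\tau_i$. Summing squares and using Eq. 6,
$$\sqrt f\le\frac{2\delta\alpha_-}{D_-}+\frac{\delta\alpha_+}{D_+}\mathbf 1\{D_->P/2\}.$$
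Since $f\le\alpha_-^2$, we have $\langle\nabla D_-,\xi(z)\rangle=\alpha_--2f/\alpha_-\ge\alpha_--2\sqrt f$. Therefore
$$\langle\nabla D_-,\xi(z)\rangle\ge\alpha_--\frac{4\delta\alpha_-}{D_-}-\frac{2\delta\alpha_+}{D_+}\mathbf 1\{D_->P/2\}. \tag{7}$$
Translation by $P\mathbf 1$ exchanges $D_-$ with $D_+$ and negates $\xi$. Hence the same bound holds for $\langle-\nabla D_+,\xi(z)\rangle$ with the subscripts exchanged.

For part 2, adding the two bounds gives
$$\langle\nabla B,\xi(z)\rangle\ge(1-6\delta/24)(\alpha_-+\alpha_+)\ge\tfrac12\|\nabla B\|_1.$$
For part 3, the indicator in Eq. 7 vanishes and $4\delta/24\le1/3$. For part 4, part 1 gives $\sqrt n/50\le\alpha_\pm\le\sqrt n$. The relative loss in Eq. 7 is then at most $(4+100)\delta/24<1/2$. ∎

### B.2 Proof of Lemma 3

On an interval of length at most $2P$, almost every value of $\tau$ has at most two preimages. The variables $\tau(z_i)$ are therefore independent with densities at most $2/\beta$.

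If $D_-(z)\le35$, then some $n$ of these variables have sum at most $35\sqrt n$. A union bound and the formula for the volume of a simplex give
$$\Pr[D_-(z)\le35]\le\binom{2n}n\Big(\frac2\beta\Big)^n\frac{(35\sqrt n)^n}{n!}\le\Big(\frac{280e}{\beta\sqrt n}\Big)^n.$$
The same bound holds for $D_+$, and $280e<800$. ∎

### B.3 Proof of Theorem 2(a)

Both parts of the theorem use the functions
$$\chi(x)=\min\{1,(x-28)_+\},\qquad\omega(x)=\min\{9,(x-24)_+\},\qquad W=\omega(D_-)-\omega(D_+).$$
Note that $\omega'=1$ wherever $\chi'\neq0$, and that $\chi(D)=1$ and $W=0$ when $D\ge33$. In both parts we fix the random seed of the algorithm and draw $k$ at random. Averaging over the seed then yields one fixed $k$ with the stated property. We regard the output as the only query of generation $T+1$.

The proof has four steps: (i) construct a random function $F$, (ii) locate its possible near-stationary points, (iii) show that the algorithm misses them, and (iv) rescale and smooth.

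**(i) Construction.** Set
$$P=5000e^{\ell/n},\qquad L=(T+2)P,\qquad H=9(T+n)P,\qquad b(s)=\sqrt{2n}\,(3-|s|)_+.$$
For $|s|\le L$ and $z\in\mathbb R^{2n}$, define
$$\begin{aligned}U(s,z)&=|s|-b(s)\big(P\sqrt n-B(z)\big),\\ G(s,z)&=-s+\chi(D(z))\,\big(s+U(s,z)\big)+2H\,W(z).\end{aligned}$$
Since $|B|\le P\sqrt n$,
$$|s+U|\le2L+9nP\le H,\qquad\operatorname{sgn}(s)\,\partial_sU\ge1\ \text{ a.e.} \tag{8}$$

Draw $\theta_0,\dots,\theta_{T+2}$ independently and uniformly from $[0,P/(2\sqrt{2n})]^{2n}$. Let $h(s)=\operatorname{dist}(s,2L\mathbb Z)$. Put $\theta(s)=\theta_j$ when $h(s)=jP$, and interpolate linearly in $h(s)$. Then, almost everywhere,
$$\|\theta'(s)\|_\infty\le\frac1{2\sqrt{2n}},\qquad\|\theta'(s)\|\le\frac12. \tag{9}$$
For $|s|\le L$ and $y\in\mathbb R^{2n}$, let
$$F(s,y)=|s|-L+\min\{1,L-|s|\}\,\big(G(s,y-\theta(s))-|s|\big).$$
This vanishes at $|s|=L$, so the rule $F(s+2L,y)=-F(s,y)$ extends it continuously to $\mathbb R^{2n+1}$. Let $F_0(s)$ be the extension of $|s|-L$ by the same rule. It has slope $\pm1$, with kinks only where $h(s)=0$. By construction,
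$$F(s,y)=F_0(s)\quad\text{whenever } h(s)\ge3\text{ and }D(y-\theta(s))\ge33. \tag{10}$$

The definitions and Eq. 8 give $|G|\le20H$, $|\partial_sG|\le H$ and $\|\nabla_zG\|\le6H$. By Eq. 9, the function $G(s,y-\theta(s))$ is $10H$-Lipschitz. It follows that $|F|\le40H$ and that $F$ is $40H$-Lipschitz.

**(ii) A common direction of increase.** Fix $x=(s,y)$ and put $z=y-\theta(s)$.

*Claim. If $h(s)\le L-2$ or $D(z)\ge35$, then there is a vector $v$ with $\|v\|\le\sqrt2$ such that $\langle\nabla F,v\rangle\ge1$ almost everywhere on the unit ball around $x$.*

Let $(s',y')$ lie in this ball and put $z'=y'-\theta(s')$. By Eq. 9, $\|z'-z\|\le3/2$.

If $h(s)>L-2$ and $D(z)\ge35$, then Eq. 10 gives $F=F_0$ on the ball. There $F_0$ is affine with slope $\pm1$, and the claim follows.

Otherwise $h(s)\le L-2$. By the extension rule we may assume $|s|\le L-2$, so that $F(s',y')=G(s',z')-L$ on the ball. The change of variables $(s',y')\mapsto(s',z')$ preserves measure. The set $\{D_-=D_+\}$ and the level sets of $D_\pm$ are null, by Lemma 2(1). Thus at almost every $(s',z')$,
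$$\nabla_zG=c_0\nabla B+c_-\nabla D_--c_+\nabla D_+,$$
where
$$c_0=\chi(D)\,b(s'),\qquad c_\pm=2H\omega'(D_\pm)\mp\chi'(D)\,(s'+U)\,\mathbf 1\{D=D_\pm\}.$$
The coefficient $c_0$ is nonnegative and vanishes unless $D>28$. By Eq. 8, $c_\pm\ge H$ when $24<D_\pm<33$, and $c_\pm=0$ otherwise. Since $P\ge66$, parts 2 and 3 of Lemma 2 put each of the three summands in $\mathcal C(z)$. Hence $\nabla_zG\in\mathcal C(z)$, and by part 1,
$$\langle\nabla_zG,\xi(z)\rangle\ge c_0+\tfrac12(c_-+c_+). \tag{11}$$

We take $v=(\lambda,\xi(z)/\sqrt{2n})$, with $\lambda\in\{-1,0,1\}$ depending only on $x$. Then
$$\langle\nabla F,v\rangle=\lambda\,\partial_sG-\lambda\langle\nabla_zG,\theta'(s')\rangle+\frac{\langle\nabla_zG,\xi(z)\rangle}{\sqrt{2n}}\ \ge\ \lambda\,\partial_sG. \tag{12}$$
Indeed, the last term is at least $\|\nabla_zG\|_1/(2\sqrt{2n})$, which bounds the absolute value of the middle term by Eq. 9. Four cases remain.

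- If $D(z)\le26$, then $D(z')<28$ and $\partial_sG=-1$. Take $\lambda=-1$ in Eq. 12.
- If $26<D(z)<31$, then $24<D(z')<33$, so $c_-+c_+\ge H\ge2\sqrt{2n}$. Take $\lambda=0$ and use Eq. 11.
- If $D(z)\ge31$ and $|s|<1$, then $\chi(D(z'))=1$ and $|s'|<2$, so $c_0\ge\sqrt{2n}$. Take $\lambda=0$ and use Eq. 11.
- If $D(z)\ge31$ and $|s|\ge1$, then $\partial_sG=\partial_sU$, and $s'$ has the sign of $s$ almost everywhere. Take $\lambda=\operatorname{sgn}(s)$ and use Eqs. 8 and 12.

This proves the claim.

**(iii) Hiding the path.** The objective in step (iv) is a fixed rescaling of $F$, so we may regard the algorithm as querying $F$. For $t\ge1$, let $F_t$ equal $F$ where $h(s)\le tP$, and $F_0$ elsewhere. It depends only on $\theta_0,\dots,\theta_t$.

Consider a simulated run in which generation $t$ is answered by $F_t$. The queries of generation $t$ in this run are independent of $(\theta_j)_{j\ge t}$. Call such a query $(s,y)$ *bad* if $h(s)>tP$ and $D(y-\theta(s))\le35$.

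Condition on a query with $h(s)>tP$. Then $\theta(s)$ is a convex combination of two vectors $\theta_j,\theta_{j+1}$ with $j\ge t$, and one of them has weight at least $1/2$. After conditioning on the other, Lemma 3 applies with $\beta=P/(4\sqrt{2n})$. The query is thus bad with probability at most
$$2\big(3200\sqrt2/P\big)^n\le2e^{-\ell}.$$
There are at most $NT+1$ queries, so with probability at least $1/2$ none is bad.

On this event, Eq. 10 shows that every simulated answer equals the true one. By induction on the generation, the true and simulated runs coincide. The output satisfies $h(s)\le(T+1)P\le L-2$ or $D(y-\theta(s))>35$, so the claim applies to it.

**(iv) Smoothing.** Let $\nu=\sqrt{2n+1}+\sqrt{2\log(120H)}$. Let $\bar\mu$ denote the first $2n+1$ coordinates of $\mu$, and set
$$k(\mu)=\frac M2\Big(1+\frac{F(\bar\mu/(\sigma\nu))}{40H}\Big)\in[0,M].$$
With $x=\bar\mu/(\sigma\nu)$ and $w\sim\mathcal N(0,I_{2n+1})$, the Lipschitz continuity of $F$ gives
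$$\|\nabla g(\mu)\|=\frac{M}{80H\sigma\nu}\,\big\|\mathbb E\nabla F(x+w/\nu)\big\|.$$
Gaussian concentration states that $\Pr[\|w\|>\sqrt{2n+1}+a]\le e^{-a^2/2}$ for $a\ge0$. Hence $\Pr[\|w\|>\nu]\le1/(120H)$. Wherever the claim applies,
$$\mathbb E\langle\nabla F(x+w/\nu),v\rangle\ge1-\frac{1+40\sqrt2H}{120H}\ge\frac12.$$
Thus $\|\nabla g(\hat\mu)\|\ge cM/(\sigma H\nu)$ with probability at least $1/2$. Finally, $n\le\ell$ and $T\le e^\ell$ imply $\log(120H)\le C\ell$, and so $\nu\le C\sqrt\ell$. Substituting the value of $H$ completes the proof. ∎

### B.4 Proof of Theorem 2(b)

Set $n=\ell$, $\kappa=1200$ and $P=\kappa/\sqrt n$, so that $|B|\le\kappa$. Split the first $2n(T+1)$ coordinates into blocks $y_1,\dots,y_{T+1}\in\mathbb R^{2n}$. Draw $\theta_1,\dots,\theta_{T+1}$ independently and uniformly from $[0,2P]^{2n}$, and write $z_j=y_j-\theta_j$. With $\psi_0=1$ and $\psi_j=1-\chi(D(z_j))$, define
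$$F_t=\sum_{j=1}^t\big(\psi_{j-1}B(z_j)+\kappa W(z_j)\big),\qquad F=F_{T+1}.$$
Then $|F|\le10\kappa(T+1)$. Let $\nu=2\cdot10^4\sqrt n$, let $\bar\mu$ denote the coordinates in use, and set
$$k(\mu)=\frac M2\Big(1+\frac{F(\bar\mu/(\sigma\nu))}{10\kappa(T+1)}\Big).$$

Simulate the algorithm by answering generation $t$ with $F_t$, which depends only on $\theta_1,\dots,\theta_t$. Call a query of generation $t$ *bad* if $D(z_j)\le35$ for some $j\ge t$. These shifts are independent of the query, so Lemma 3 applies with $\beta=2P$. The probability that any query is bad is at most
$$2(NT+1)(T+1)3^{-\ell}\le\tfrac12.$$
At a query of generation $t$ that is not bad, $F=F_t$. With probability at least $1/2$, the true and simulated runs therefore coincide, and the output has $D(z_{T+1})>35$.

At such an output, let $j$ be the first block with $D(z_j)>26$. Almost everywhere, the gradient of $F$ in block $j$ is
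$$\psi_{j-1}\nabla B(z_j)+\kappa\nabla W(z_j)-\chi'(D(z_j))\,B(z_{j+1})\,\nabla D(z_j),$$
where the last term is absent if $j=T+1$. Its norm is at most $4\kappa$. Since $|B|\le\kappa$ and $\omega'=1$ wherever $\chi'\ne0$, it has the form $\psi_{j-1}\nabla B+c_-\nabla D_--c_+\nabla D_+$ with $c_\pm\ge0$.

Let $v$ be the unit vector equal to $\xi(z_j)/\sqrt{2n}$ in block $j$ and zero elsewhere. Perturb the output so that block $j$, and block $j-1$ if it exists, each move by at most $1/10$. The other blocks may move arbitrarily. At the perturbed point, $\psi_{j-1}=1$ and $D(z_j')\ge24$. Parts 1 and 4 of Lemma 2 give, almost everywhere,
$$\langle\nabla F,v\rangle\ge\frac{24}{P\sqrt{2n}}\ge\frac1{71}.$$
By Markov's inequality, the Gaussian perturbation $w/\nu$ violates the restriction on the two blocks with probability at most $400n/\nu^2=10^{-6}$. The average of $\langle\nabla F,v\rangle$ is therefore at least
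$$\frac{1-10^{-6}}{71}-4\kappa\cdot10^{-6}\ge\frac1{200}.$$
Rescaling gives $\|\nabla g(\hat\mu)\|\ge cM/(\sigma(T+1)\nu)$, which proves the bound. ∎

### B.5 Proof of Corollary 1

The assumption $N\ge(dT^2)^2$ gives $Q\ge\sqrt N$ and $\log N\le\ell\le C\log N$. Both upper bounds now follow from Theorem 1.

For the lower bound in (a), first suppose $T\ge\ell$. Either hypothesis gives $d\ge2\ell+1$, so Theorem 2(a) applies with $n=\ell\le T$. If instead $T<\ell$, then $d\ge2\ell^2\ge2(T+1)\ell$, and Theorem 2(b) applies.

In (b) we have $\ell\ge d$, so $n=\lfloor(d-1)/2\rfloor$ and $d/4\le n\le T$. Since $\sqrt\ell\le\sqrt n\,e^{\ell/(2n)}$,
$$(T+n)\sqrt\ell\,e^{\ell/n}\le2T\sqrt d\,e^{6\ell/d}\le2T\sqrt d\,N^{C/d}.$$
Theorem 2(a) completes the proof. ∎
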